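# How Much Robustness Is Lost on a Proxy Distribution? Pooled Transport Gives the Answer up to a Sharp Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Sehwag et al. (2022) showed that the average robustness of a classifier differs between a real and a proxy distribution by at most their conditional Wasserstein distance. We replace this inequality with a two-sided characterization. We introduce the *pooled Wasserstein distance*, in which all classes share one transport budget. It bounds the change in robustness even when the label frequencies differ. When they agree, it never exceeds the conditional Wasserstein distance, and with $K$ classes it can be $K$ times smaller. Our main result is a converse that holds for *every* pair of distributions. The pooled distance equals the worst change in average certified radius up to a universal constant. On geodesic spaces, including convex sets with any norm, it equals the worst change in average robustness up to one logarithmic factor. Neither comparison depends on the dimension or on $K$, and we prove that the logarithm is necessary.

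## 1 Introduction

Adversarially robust classifiers are often trained on samples from a generative model and then deployed on real data. To justify this practice, Sehwag et al. (2022) studied the average robustness $\mathsf{Rob}(h,D)$, the expected distance from a sample of $D$ to an input that $h$ does not assign to the sample's class. For a real distribution $D$ and a proxy $\tilde D$ with the same label frequencies, their main theorem states that every classifier satisfies
$$|\mathsf{Rob}(h,D)-\mathsf{Rob}(h,\tilde D)|\le \mathsf{cwd}(D,\tilde D).\tag{1}$$
Here $\mathsf{cwd}$ averages the Wasserstein distances between corresponding classes. They also showed that, given $h$ and $D$, one can construct a proxy for which equality holds. That construction says nothing about a proxy that is given in advance, which raises three questions.

*Q.1 Is there a smaller bound that is still independent of the classifier?* Yes. Inequality (1) charges each class separately, although a classifier can be robustly correct for only one class at each input. It is enough to charge, at each location, the class whose transport is most expensive there. This gives the pooled Wasserstein distance.

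*Q.2 Is the new bound accurate for a given pair of distributions?* Yes, up to a logarithm. Kantorovich duality does not show this, for two reasons. The dual potentials of different classes overlap, whereas the margins of a classifier have disjoint supports. Also, a margin is the distance to a set, and most Lipschitz functions are not of this form. We overcome the first obstacle at constant cost by randomized rounding. We overcome the second at logarithmic cost by decomposing Lipschitz functions into distance functions.

*Q.3 Can the remaining gap be closed?* No. The logarithm is needed already on an interval. The same example determines the largest factor by which (1) can overestimate the worst change in robustness.

**Contributions.**

- We strengthen (1) and remove its assumption on label frequencies (Theorem 1(a)).
- We prove converses for every pair of distributions, with no dependence on the dimension or the number of classes (Theorem 1(b,c)).
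- Let $\Delta$ be the worst change in robustness on a geodesic space of diameter $R$. We show that (1) is loose by a factor of at most $O(K\log(8R/\Delta))$, and that this order is attained (Theorems 2 and 3).
- Sehwag et al. asked whether a learning algorithm can do much better than (1). We answer negatively for binary learners that achieve a fixed fraction of the best signed margin (Corollary 4).

## 2 Characterizing the transfer of robustness from proxy distributions

We first define the new distance and state the main theorem. We then compare it with $\mathsf{cwd}$ and turn to learning algorithms. All proofs are in Appendix A.

**Notation.** The input space $(\mathcal X,d)$ is a separable metric space with at least two points. The label set is $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$. We call $\mathcal X$ *geodesic* if any two points are joined by an isometric copy of an interval. The cube $[0,1]^n$ with any $\ell_p$ norm is an example.

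For a Borel probability distribution $D$ on $\mathcal X\times\mathcal Y$, we write $D_y(B)=D(B\times\{y\})$, and $D\mid y$ for the conditional distribution of class $y$. We set $d(x,\emptyset)=\infty$ and $a_+=\max(a,0)$. When $D$ and $\tilde D$ have the same label frequencies $p_y$,
$$\mathsf{cwd}(D,\tilde D)=\sum_y p_y\,W_1(D\mid y,\tilde D\mid y).$$

We fix a largest radius of interest $R\in(0,\infty)$ and write $\mathsf{cwd}^R\le\mathsf{cwd}$ for the same distance under the metric $\min(d,R)$. Finally, let
$$\Psi(t)=t\log_2(8R/t),\qquad \Psi(0)=0 .$$
This function is increasing on $[0,R]$.

### 2.1 Determining the distribution-shift penalty by pooled transport

**Definition 1 (Average robustness and average certified radius).** For a classifier $h:\mathcal X\to\mathcal Y$, let
$$m^h_y(x)=\min\{R,\ d(x,\{h\ne y\})\},\qquad \mathsf{Rob}^R(h,D)=\mathbb E_{(x,y)\sim D}\,[m^h_y(x)].$$
A *score* is a tuple $f=(f_y)_{y\in\mathcal Y}$ of real 1-Lipschitz functions. For a score $f$, let
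$$m^f_y(x)=\min\Big\{R,\ \tfrac12\big(f_y(x)-\max_{z\ne y}f_z(x)\big)_+\Big\},\qquad \mathsf{Cert}^R(f,D)=\mathbb E_{(x,y)\sim D}\,[m^f_y(x)].$$

The cap $R$ keeps these quantities finite. If $R\ge\operatorname{diam}\mathcal X$ and $h$ is not constant, then $\mathsf{Rob}^R=\mathsf{Rob}$. In general, $\mathsf{Rob}^R$ increases to $\mathsf{Rob}$ as $R\to\infty$. The radius $m^f_y$ is the usual Lipschitz certificate for the classifier $\arg\max_y f_y$. The certificate of Gaussian randomized smoothing also has this form (Cohen et al., 2019; Salman et al., 2019).

**The best classifier-independent bounds.** For a given pair $(D,\tilde D)$, these are
$$\Delta=\sup_h|\mathsf{Rob}^R(h,D)-\mathsf{Rob}^R(h,\tilde D)|,\qquad \Gamma=\sup_f|\mathsf{Cert}^R(f,D)-\mathsf{Cert}^R(f,\tilde D)|.$$
Both lie in $[0,R]$. We describe them by one transport problem.

**Definition 2 (Pooled Wasserstein distance).** A *plan* from $D$ to $\tilde D$ consists of finite nonnegative measures $\pi_y$ on $\mathcal X\times\mathcal X$ and $\kappa_y$ on $\mathcal X$ such that
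$$D_y-\tilde D_y\le \pi_y^{\rm out}-\pi_y^{\rm in}+\kappa_y\qquad\text{for all }y,\tag{2}$$
where $\pi_y^{\rm out}$ and $\pi_y^{\rm in}$ are the first and second marginals of $\pi_y$. A measure $\theta$ on $\mathcal X$ is a *budget* for the plan if
$$c_y(B):=\int_{B\times\mathcal X}d(x,x')\,\mathrm d\pi_y+R\,\kappa_y(B)\le\theta(B)\qquad\text{for all $y$ and all Borel }B.\tag{3}$$
Let $\mathsf P(D\to\tilde D)$ be the infimum of $\theta(\mathcal X)$ over plans and budgets, and define
$$\mathsf{pwd}(D,\tilde D)=\max\{\mathsf P(D\to\tilde D),\ \mathsf P(\tilde D\to D)\}.$$

In words, mass can be moved, possibly in several hops, or discarded at price $R$. Each cost is charged to the point that the mass leaves. All classes may use the same budget, so a plan costs the total mass of the pointwise *maximum* of the measures $c_y$. The conditional Wasserstein distance pays for their *sum*.

**Theorem 1 (Characterizing the distribution-shift penalty).** *Let $D$ and $\tilde D$ be any two distributions on $\mathcal X\times\mathcal Y$.*

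*(a) We have $\Delta\le\mathsf{pwd}(D,\tilde D)$ and $\Gamma\le \mathsf{pwd}(D,\tilde D)$. If the label frequencies agree, then $\mathsf{pwd}(D,\tilde D)\le\mathsf{cwd}(D,\tilde D)$.*

*(b) We have $\mathsf{pwd}(D,\tilde D)\le128\,\Gamma$.*

*(c) If $\mathcal X$ is geodesic, then*
$$\Delta\ \le\ \mathsf{pwd}(D,\tilde D)\ \le\ 768\,\Delta\log_2\frac{8R}{\Delta}.$$

Letting $R\to\infty$ in (a) recovers (1). Parts (b) and (c) limit any further improvement. On no pair of distributions can a classifier-independent bound beat $\mathsf{pwd}$ by more than a constant for certified radii, or by more than a logarithm for robustness on a geodesic space. We have not optimized the constants.

### 2.2 When is the conditional Wasserstein distance accurate?

The next theorem limits the loss in (1). It also shows that pooling helps only when different classes come within distance $2R$ of one another.

**Theorem 2 (Comparison with $\mathsf{cwd}$).** *Suppose $D$ and $\tilde D$ have the same label frequencies. Then*
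$$\mathsf{pwd}\le\mathsf{cwd}^R\le K\cdot\mathsf{pwd}.$$
*If $\mathcal X$ is geodesic, then also*
$$\mathsf{cwd}^R\le 6K\,\Psi(\Delta).$$
*Suppose further that $D_y$ and $\tilde D_y$ are concentrated on a closed set $S_y$, with $d(S_y,S_z)\ge2R$ for $y\neq z$. Then both statements hold with $K$ replaced by $1$.*

The factor $K$ and the logarithm can occur together.

**Theorem 3 (Tightness).** *There is a universal constant $c>0$ with the following property. For every $K\ge2$, on $\mathcal X=[0,1]$ with $R=1$, there is a sequence of pairs $(D,\tilde D)$ with uniform labels such that $0<\Delta\to0$ and*
$$\mathsf{cwd}=K\cdot\mathsf{pwd},\qquad \mathsf{pwd}\ge c\,\Delta\log_2(8/\Delta).$$

These gaps do not require ambiguous labels. In any of the pairs, round class $y$ to the grid $\{(Ki+y)/(KN):0\le i<N\}$. The input then determines the label, and each of $\Delta$, $\mathsf{pwd}$ and $\mathsf{cwd}$ changes by at most $2/N$.

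### 2.3 Can a learning algorithm avoid the penalty?

Sehwag et al. (2022, Appendix A.4) ask whether some learner, trained on $\tilde D$, always has expected penalty much smaller than $\mathsf{cwd}(D,\tilde D)$. The question needs a requirement on the learner, since a classifier whose margins all vanish has no penalty.

We use the following requirement. Let $K=2$, and let $\tilde D^{\rm sw}$ be $\tilde D$ with its labels swapped. The *signed margin*
$$\mathsf{Mar}(h)=\mathsf{Rob}^R(h,\tilde D)-\mathsf{Rob}^R(h,\tilde D^{\rm sw})$$
is the mean capped distance to the decision boundary, counted negatively on mistakes. Let $M=\sup_h\mathsf{Mar}(h)$.

**Corollary 4.** *Let $\mathcal X$ be geodesic with diameter $R$. Let $\tilde D$ have two equally likely labels and $M>0$. Suppose a learner trained on samples from $\tilde D$ outputs $h$ with $\mathbb E\,\mathsf{Mar}(h)\ge\alpha M$, where $\alpha>0$. Then for every $\eta\in(0,1]$, the distribution $D=(1-\eta)\tilde D+\eta\tilde D^{\rm sw}$ satisfies*
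$$\mathbb E\big[\mathsf{Rob}^R(h,\tilde D)-\mathsf{Rob}^R(h,D)\big]\ \ge\ \frac{\alpha}{12\log_2(8R/M)}\,\mathsf{cwd}(D,\tilde D)>0 .$$

The factor does not depend on $\eta$ or on the sample size, so the conclusion applies to arbitrarily small shifts.

## 3 Related work

**Transfer of average robustness.** The closest result is (1), and we know of no later improvement of it. Earlier, Fawzi et al. (2018, Theorem 4) used the Wasserstein distance to carry a bound on expected robustness from a generator to the data distribution. Ho-Nguyen and Wright (2020) and Yam and Lau (2026) express, in terms of margins, the worst error of a *fixed classifier* over a ball of distributions. We instead fix both distributions and vary the classifier.

**Optimal transport and optimal robustness.** Bhagoji et al. (2019) and Pydi and Jog (2020) characterize the optimal binary adversarial risk at one radius by transport between the classes. The multiclass theory of García Trillos et al. (2023) uses a measure that dominates all perturbed classes. Our budget is similar in form, but it dominates transport costs.

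Béthune et al. (2022) observe that Kantorovich duality identifies the best mean signed *certificate* of a binary Lipschitz classifier with a Wasserstein distance. Such a duality argument gives a version of Theorem 1(b) that loses a factor of order $K$. The new points here are the independence of $K$ and the passage from certificates to true margins.

**Related distances.** Costs shared among commodities appear in multi-material transport (Marchese et al., 2018). Dos Santos et al. (2026) show that a measure is determined by its push-forwards under functions built from weighted distances to points. Our comparison uses only the means of distance functions. Multiscale approximations of $W_1$ with logarithmic loss are familiar from grid embeddings (Indyk and Thaper, 2003), whose constants depend on the dimension. We use level sets in place of grids.

**Tools.** Our dual constraints are a one-sided form of the gradients of Hajłasz (1996). We decompose the dual potentials by Lipschitz truncation, as in Acerbi and Fusco (1984), and then apply the standard idea of randomized rounding followed by removal of conflicts. The singular doubling measure in the proof of Theorem 3 is of a classical type (see Kahane, 1969).

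## 4 Discussion and outlook

Theorem 1 determines how much robustness can change between two distributions when nothing is assumed about the classifier. The classifiers in the converse depend on both distributions. A restricted architecture may transfer better, and Corollary 4 rules this out only under its signed-margin requirement.

For distributions supported on $n$ points, the proof gives two linear programs with $O(Kn^2)$ variables. The larger of their values lies between $\mathsf{pwd}$ and $128\,\Gamma$. We make no claim about the number of samples needed to estimate the population value.

## A Theoretical results

We prove Theorems 1 and 2, then Corollary 4, and finally the tightness result. For a tuple $u=(u_y)$ of bounded Borel functions, write
$$\mathsf{Sh}(u)=\sum_y\int u_y\,\mathrm d(D_y-\tilde D_y).$$
A *margin family* is a tuple of 1-Lipschitz functions $m_y:\mathcal X\to[0,R]$ whose positivity sets $\{m_y>0\}$ are pairwise disjoint. Both $m^h$ and $m^f$ are margin families, and
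$$\Delta=\sup_h|\mathsf{Sh}(m^h)|,\qquad \Gamma=\sup_f|\mathsf{Sh}(m^f)|.$$

### A.1 Proof of Theorem 1

*Sketch of the proof.* For (a), each class uses the budget only where its own margin is positive. For (b), we round an optimal dual solution to a random score. The expected loss from conflicts between classes is itself a small multiple of a feasible dual solution, so optimality bounds it. For (c), we split a margin family into dyadic scales. Each scale is an average of tent functions on disjoint shells, and four classifiers produce all the tents of one such collection at once.

The full proof occupies the rest of this subsection.

#### Part (a): the upper bound

**Lemma 5.**

1. *Every margin family satisfies $|\mathsf{Sh}(m)|\le\mathsf{pwd}(D,\tilde D)$.*
2. *If the label frequencies agree, then $\mathsf{pwd}\le\mathsf{cwd}^R$.*
3. *The distance $\mathsf{pwd}$ satisfies the triangle inequality.*

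*Proof.* (1) Every 1-Lipschitz function $w:\mathcal X\to[0,R]$ satisfies
$$w(x)-w(x')\le d(x,x')\,\mathbf 1[w(x)>0],\qquad w(x)\le R\,\mathbf 1[w(x)>0].\tag{4}$$
Take a plan from $D$ to $\tilde D$ with budget $\theta$. Using (2), (4), (3) and disjointness, in that order,
$$\mathsf{Sh}(m)\le\sum_y\Big(\int\big(m_y(x)-m_y(x')\big)\,\mathrm d\pi_y+\int m_y\,\mathrm d\kappa_y\Big)\le\sum_y\theta(\{m_y>0\})\le\theta(\mathcal X).$$
Exchanging $D$ and $\tilde D$ bounds $-\mathsf{Sh}(m)$.

(2) Let $J_y$ be a coupling of $D_y$ and $\tilde D_y$. Let $\pi_y$ be its restriction to $\{d\le R\}$, and let $\kappa_y$ be the first marginal of its restriction to $\{d>R\}$. This is a plan. The budget $\theta=\sum_yc_y$ has mass $\sum_y\int\min(d,R)\,\mathrm dJ_y$. Take the infimum over couplings, and repeat in the other direction.

(3) The sum of a plan from $D$ to $D'$ and a plan from $D'$ to $\tilde D$ is a plan from $D$ to $\tilde D$. The sum of their budgets is a budget for it. ∎

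The first two statements prove Theorem 1(a).

#### Part (b): from transport to scores

**Lemma 6.** *If $D$ and $\tilde D$ are finitely supported, some score $f$ satisfies $\mathsf{Sh}(m^f)\ge\mathsf P(D\to\tilde D)/128$.*

*Proof.* **The dual program.** Let $V\subset\mathcal X$ be a finite set carrying all $D_y$ and $\tilde D_y$. Restricting plans and budgets to $V$ gives a linear program. It minimizes $\sum_x\theta(x)$ over nonnegative variables subject to
$$\sum_{x'}\big(\pi_y(x,x')-\pi_y(x',x)\big)+\kappa_y(x)\ge D_y(x)-\tilde D_y(x),$$
$$\theta(x)-\sum_{x'}d(x,x')\pi_y(x,x')-R\kappa_y(x)\ge0$$
for all $x\in V$ and all $y$. The program is feasible, since all mass can be discarded. Its value $P$ satisfies $P\ge\mathsf P(D\to\tilde D)\ge0$.

Give the two constraints multipliers $F_y(x)\ge0$ and $g_y(x)\ge0$. By linear programming duality, $P$ is the maximum of $\mathsf{Sh}(F)$ subject to
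$$F_y(x)-F_y(x')\le g_y(x)\,d(x,x'),\qquad F_y(x)\le R\,g_y(x),\qquad\sum_yg_y(x)\le1\tag{5}$$
for $x,x'\in V$. Fix an optimal pair $(F,g)$.

**A random score.** For $\lambda>0$ and $x\in\mathcal X$, define
$$F_y^\lambda(x)=\min\Big\{\lambda R,\ \min_{x'\in V}\big[F_y(x')+\lambda d(x,x')\big]\Big\}.$$
This function is $\lambda$-Lipschitz in $x$, takes values in $[0,\lambda R]$, and is continuous and nondecreasing in $\lambda$. By (5),
$$F_y^\lambda(x)=F_y(x)\qquad\text{whenever }x\in V\text{ and }\lambda\ge g_y(x).\tag{6}$$
Draw $\lambda_1,\dots,\lambda_K$ independently and uniformly from $(0,8)$, and set
$$f_y=\frac{F_y^{3\lambda_y}-F_y^{\lambda_y}}{4\lambda_y}.$$
Each $f_y$ is 1-Lipschitz on $\mathcal X$ with values in $[0,R]$. For $x\in V$, equation (6) gives
$$\Pr[f_y(x)>0]\le g_y(x)/8.$$
A change of variables also gives
$$\mathbb E f_y(x)=\frac1{32}\lim_{\epsilon\to0}\Big(\int_8^{24}F_y^\lambda(x)\frac{\mathrm d\lambda}\lambda-\int_\epsilon^{3\epsilon}F_y^\lambda(x)\frac{\mathrm d\lambda}\lambda\Big)=\frac{\ln3}{32}F_y(x).\tag{7}$$
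Here the first integral is evaluated by (6), and the second is at most $2\epsilon R$.

**The cost of conflicts.** Let $w_y=\min\{f_y,\max_{z\ne y}f_z\}$, so that $m_y^f=\frac12(f_y-w_y)$. The function $w_y$ is 1-Lipschitz with values in $[0,R]$. For $x\in V$, independence and a union bound give
$$\Pr[w_y(x)>0]\le\frac{g_y(x)}8\sum_{z\ne y}\frac{g_z(x)}8\le\frac{g_y(x)}{64}.$$
Taking expectations in (4) now shows that the pair $(64\,\mathbb Ew,\ g)$ satisfies (5). Hence $\mathsf{Sh}(\mathbb Ew)\le P/64$. Together with (7),
$$\mathbb E\,\mathsf{Sh}(m^f)\ge\frac12\Big(\frac{\ln3}{32}-\frac1{64}\Big)P\ge\frac P{128}.$$
Some realization of $f$ attains at least this expectation. ∎

Applying Lemma 6 in both directions proves (b) for finitely supported distributions.

For general distributions, fix $\eta>0$. Round each input to the nearest of the first $n$ points of a dense sequence, breaking ties by index and keeping its label. Let $D'$ and $\tilde D'$ be the resulting distributions. By dominated convergence and Lemma 5(2), for large $n$ both $\mathsf{pwd}(D,D')$ and $\mathsf{pwd}(\tilde D,\tilde D')$ are at most $\eta$. Lemma 5(3) and Lemma 5(1) then give
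$$\mathsf{pwd}(D,\tilde D)\le2\eta+128\,\Gamma(D',\tilde D')\le2\eta+128\big(\Gamma(D,\tilde D)+2\eta\big).$$
Letting $\eta\to0$ proves Theorem 1(b).

#### Part (c): from scores to classifiers

Assume now that $\mathcal X$ is geodesic. For an open set $U$, write $\delta_U(x)=d(x,\mathcal X\setminus U)$. We use three elementary facts.

- **(G1)** $\delta_{U\cap U'}=\min(\delta_U,\delta_{U'})$.
- **(G2)** If $s\ge0$ and $U=\{d(\cdot,A)>s\}$, then $\delta_U=(d(\cdot,A)-s)_+$. The triangle inequality gives "$\ge$". For "$\le$", follow a geodesic from $x\in U$ towards $a\in A$, stop at distance $s$ from $a$, and take the infimum over $a$.
- **(G3)** If the open sets $U_i$ are pairwise disjoint, then $\delta_{\bigcup_i U_i}=\sum_i\delta_{U_i}$. Indeed, open balls are connected, so a ball inside the union lies inside a single $U_i$.

**Lemma 7.** *If $U_1,\dots,U_K$ are pairwise disjoint open sets, there is a Borel classifier $h$ with $m^h_y=\min(R,\delta_{U_y})$ for all $y$. In particular,*
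$$\big|\mathsf{Sh}\big((\min(R,\delta_{U_y}))_y\big)\big|\le\Delta.$$

*Proof.* Set $h=y$ on $U_y$, and let $Z=\mathcal X\setminus\bigcup_yU_y$. If $x\in Z$ lies in the closure of some $U_y$, take the least such $y$ and let $h(x)$ be the next label in cyclic order.

The rest of $Z$ is the open set $O=\mathcal X\setminus\bigcup_y\overline{U_y}$. Set $h=1$ on a countable dense subset of $O$, and $h=2$ elsewhere in $O$. Every ball contains a nondegenerate geodesic segment and is therefore uncountable. So both labels are dense in $O$.

Every neighborhood of every point of $Z$ now contains two different labels. Hence the closure of $\{h\ne y\}$ is $\mathcal X\setminus U_y$ for each $y$, which proves the claim. ∎

The dense interleaving of labels is only a convenience. On a cube, partition the space into boxes of diameter at most $\eta$, and subdivide each box among exactly the labels that $h$ takes there. The resulting piecewise constant classifier has the same margins up to $\eta$.

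Define the tent function $\Lambda_r(u)=(r-|u-r|)_+$, with $\Lambda_r(\infty)=0$. We call $\{0<d(\cdot,A)<3r\}$ the *$r$-shell* of $A$.

**Lemma 8.** *Let $0<r\le R/3$. Let $(A_{y,i})$ be finitely many sets whose $r$-shells are pairwise disjoint. Then*
$$\Big|\mathsf{Sh}\Big(\big(\textstyle\sum_i\Lambda_r(d(\cdot,A_{y,i}))\big)_y\Big)\Big|\le4\Delta.$$

*Proof.* Empty sets contribute nothing, so consider one nonempty set $A$. Put
$$u=d(\cdot,A),\qquad v=d(\cdot,\{u\ge3r\}).$$
The function $v$ may be infinite, and $u+v\ge3r$ everywhere.

For $s,s'\ge0$, the open set $U^{s,s'}=\{u>s,\ v>s'\}$ lies in the $r$-shell of $A$. By (G1) and (G2),
$$\delta^{s,s'}:=\delta_{U^{s,s'}}=\min\{(u-s)_+,(v-s')_+\}.$$
This function vanishes outside the shell and is at most $u<3r\le R$ inside it. Moreover,
$$\delta^{0,0}-\delta^{r,r}=\min\{r,u,v\},\qquad \delta^{r,0}-\delta^{2r,r}=\min\{r,(u-r)_+,v\}.$$
If $u\le2r$, then $v\ge r$, and the two right-hand sides differ by $\Lambda_r(u)$. If $u>2r$, both equal $\min(r,v)$. Therefore
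$$\Lambda_r(u)=\delta^{0,0}-\delta^{r,r}-\delta^{r,0}+\delta^{2r,r}.\tag{8}$$

Carry out this construction for every $A_{y,i}$. For each of the four pairs $(s,s')$ in (8), the sets $U_y=\bigcup_iU_{y,i}^{s,s'}$ are open and pairwise disjoint. By (G3) and disjointness, $\delta_{U_y}=\sum_i\delta_{y,i}^{s,s'}\le R$. Lemma 7 thus bounds the contribution of each of the four terms by $\Delta$. ∎

**Lemma 9.** *Every margin family satisfies $|\mathsf{Sh}(m)|\le6\,\Psi(\Delta)$.*

*Proof.* For $t\in[0,R)$, let $A_{y,t}=\{m_y\le t\}$ and $u_{y,t}=d(\cdot,A_{y,t})$. For $r>0$, define a tuple $T_r$ by
$$T_{r,y}(x)=\frac1r\int_0^R\min\{r,u_{y,t}(x)\}\,\mathrm dt.$$
The integrand is bounded, continuous in $x$ and monotone in $t$. It is therefore jointly measurable, and Fubini's theorem applies below. Since $2\min(r,u)-\min(2r,u)=\Lambda_r(u)$,
$$T_{r,y}-T_{2r,y}=\frac1{2r}\int_0^R\Lambda_r(u_{y,t})\,\mathrm dt.\tag{9}$$

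**The coarsest scale.** For each $t$, the sets $\{m_y>t\}$ are open and pairwise disjoint. Lemma 7, averaged over $t$, gives $|\mathsf{Sh}(T_R)|\le\Delta$.

**The first difference.** Put $q=R/4$. Comparing values at multiples of $q$ shows that
$$\Lambda_{2q}(u)=\Lambda_q(u)+2\Lambda_q((u-q)_+)+\Lambda_q((u-2q)_+).$$
By (G2), $(u_{y,t}-s)_+$ is the distance to the set $\{u_{y,t}\le s\}$. The $q$-shell of this set lies in $\{m_y>0\}$. For fixed $t$ and $s\in\{0,q,2q\}$, Lemma 8 therefore applies with one set per class. By (9),
$$|\mathsf{Sh}(T_{R/2}-T_R)|\le(1+2+1)\cdot4\Delta=16\Delta.$$

**The finer differences.** Let $r\le R/4$. Since $m_y$ is 1-Lipschitz, the $r$-shell of $A_{y,t}$ lies in $\{t<m_y<t+3r\}$. Fix an offset $s\in[0,3r)$. As $y$ ranges over $\mathcal Y$ and $t$ ranges over $\{s,s+3r,s+6r,\dots\}\cap[0,R)$, these shells are pairwise disjoint. Apply Lemma 8 to this collection and integrate over $s$. By (9),
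$$|\mathsf{Sh}(T_r-T_{2r})|\le\frac1{2r}\cdot3r\cdot4\Delta=6\Delta.$$

**The remainder.** We have $u_{y,t}(x)=0$ for $t\ge m_y(x)$, and $u_{y,t}(x)\ge m_y(x)-t$ otherwise. Hence
$$0\le m_y(x)-T_{r,y}(x)\le\int_0^{m_y(x)}\Big(1-\frac{m_y(x)-t}r\Big)_+\mathrm dt\le\frac r2.$$
Since $D$ and $\tilde D$ are probability distributions, $|\mathsf{Sh}(m-T_r)|\le r/2$.

**Summing the scales.** Telescoping down to $r=2^{-N}R$ gives, for every integer $N\ge1$,
$$|\mathsf{Sh}(m)|\le17\Delta+6(N-1)\Delta+2^{-N-1}R.$$
If $\Delta=0$, let $N\to\infty$. Otherwise take $N=\lfloor\log_2(R/\Delta)\rfloor+1$. The right-hand side is then at most $18\Delta+6\Delta\log_2(R/\Delta)=6\Psi(\Delta)$. ∎

Each $m^f$ is a margin family, so Lemma 9 gives $\Gamma\le6\Psi(\Delta)$. Combining this with parts (a) and (b) proves (c) and completes the proof of Theorem 1. ∎

### A.2 Proof of Theorem 2

Let $\Sigma$ be the supremum of $|\mathsf{Sh}(m)|$ over margin families. Lemma 5 gives $\Sigma\le\mathsf{pwd}\le\mathsf{cwd}^R$. On geodesic spaces, Lemma 9 gives $\Sigma\le6\Psi(\Delta)$. It remains to show that $\mathsf{cwd}^R\le K\Sigma$ in general, and that $\mathsf{cwd}^R\le\Sigma$ in the separated case.

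The Kantorovich–Rubinstein theorem states that, on a bounded separable metric space, $W_1(\mu,\nu)$ is the supremum of $\int\phi\,\mathrm d(\mu-\nu)$ over 1-Lipschitz functions $\phi$ (Dudley, 2002, Theorem 11.8.2). Apply it to the metric $\min(d,R)$, and normalize each test function to have infimum zero. This gives
$$\mathsf{cwd}^R=\sum_y\ \sup_{\phi_y}\int\phi_y\,\mathrm d(D_y-\tilde D_y),$$
where $\phi_y:\mathcal X\to[0,R]$ ranges over 1-Lipschitz functions.

A tuple with $\phi_y$ in one coordinate and zeros elsewhere is a margin family. So each of the $K$ suprema is at most $\Sigma$.

In the separated case, set $m_y=\min\{\phi_y,(R-d(\cdot,S_y))_+\}$. These functions form a single margin family, and $m_y=\phi_y$ on $S_y$. So the whole sum is at most $\Sigma$. ∎

### A.3 Proof of Corollary 4

Swapping the outputs of $h$ changes the sign of $\mathsf{Mar}(h)$. Hence $M=\Delta(\tilde D,\tilde D^{\rm sw})$. These two distributions have the same label frequencies, and $\mathsf{cwd}^R=\mathsf{cwd}$ because $R$ is the diameter. Theorem 2 therefore gives
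$$0<M\le\mathsf{cwd}(\tilde D^{\rm sw},\tilde D)\le12M\log_2(8R/M).$$
Since $D-\tilde D=\eta(\tilde D^{\rm sw}-\tilde D)$, the dual formula in A.2 gives $\mathsf{cwd}(D,\tilde D)=\eta\,\mathsf{cwd}(\tilde D^{\rm sw},\tilde D)$. By linearity,
$$\mathbb E\big[\mathsf{Rob}^R(h,\tilde D)-\mathsf{Rob}^R(h,D)\big]=\eta\,\mathbb E\,\mathsf{Mar}(h)\ge\eta\alpha M.$$
Combining these three relations proves the claim. ∎

### A.4 Tightness: proof of Theorem 3

We construct two densities whose difference oscillates at $n$ scales. The transport cost adds up over all the scales, whereas the margin of any one classifier detects only a bounded amount in total.

**The construction.** Let $\omega$ be the law of a point of $[0,1]$ whose ternary digits are independent and equal $0,1,2$ with probabilities $\frac16,\frac23,\frac16$. This measure has no atoms. Let $I_k(x)$ be the triadic interval of length $3^{-k}$ that contains $x$. We take these intervals half-open, except for the last one.

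Adjacent intervals of the same generation have $\omega$-masses within a factor $4$. Indeed, after a common prefix their digits are $(i,2,\dots,2)$ and $(i+1,0,\dots,0)$, and the digits $0$ and $2$ have equal probability.

For signs $\varepsilon_k\in\{\pm1\}$ to be chosen, let
$$G_k(x)=\omega(I_k(x))\sin^2(\pi3^kx),\qquad G=\sum_{k=0}^{n-1}\varepsilon_kG_k .$$
Both $G_k$ and $G_k'$ vanish at the endpoints of the generation-$k$ intervals. So $G$ is continuously differentiable with Lipschitz derivative, and $G$ and $G'$ vanish at $0$ and $1$. We also have
$$|G|\le3,\qquad |G_k''(x)|\le2\pi^29^k\omega(I_k(x))\ \text{ a.e.},\qquad\|G''\|_1\le\sum_{k<n}2\pi^23^k\le10\cdot3^n.\tag{10}$$

**Lemma 10.** *For every choice of signs and all $0\le a<b\le1$,*
$$\big|G(a)+G(b)-2G(\tfrac{a+b}2)\big|\le2736\,\omega([a,b]).$$

*Proof.* Choose $\ell\ge0$ with $3^{-\ell-1}<b-a\le3^{-\ell}$. The interval $[a,b]$ meets at most two intervals of generation $\ell$, and if there are two they are adjacent. Let $\tau$ be the largest of their masses. Since $[a,b]$ contains an interval of generation $\ell+2$, we have $\omega([a,b])\ge\tau/(4\cdot36)$.

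For $k\le\ell$ and $x\in[a,b]$, we have $\omega(I_k(x))\le6^{\ell-k}\tau$. By (10), the second difference of $G_k$ has absolute value at most
$$\Big(\frac{b-a}2\Big)^2\cdot2\pi^29^k6^{\ell-k}\tau\le5\,(2/3)^{\ell-k}\tau.$$

For $k>\ell$, we have $0\le G_k\le(2/3)^{k-\ell}\tau$ on $[a,b]$. Its second difference therefore has absolute value at most $2(2/3)^{k-\ell}\tau$.

Summing over $k$ gives at most $15\tau+4\tau\le19\cdot144\,\omega([a,b])$. ∎

**Lemma 11.** *For some choice of signs, $\|G'\|_1\ge n/27$.*

*Proof.* Let $x_1,x_2,\dots$ be the ternary digits of $x$. Define a walk starting at $S_0=0$ that steps up at time $i$ if $x_i=1$ and down otherwise. Let $E_k$ be the set of points satisfying:

1. $S_j<S_k$ for all $0\le j<k$;
2. $(x_{k+1},x_{k+2})=(0,2)$;
3. $S_j\le S_{k+2}$ for all $j>k+2$.

On $E_k$ the walk has its unique maximum at time $k$. So the sets $E_k$ are pairwise disjoint.

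Let $\rho_k(x)=3^k\omega(I_k(x))$. Under the probability density $\rho_k$, the digits are independent. The first $k$ have law $(\frac16,\frac23,\frac16)$, and the others are uniform. The three conditions concern disjoint sets of digits and are therefore independent.

By the gambler's ruin formula, a simple walk that moves in one direction with probability $2/3$ ever goes one step past its start in the other direction with probability $1/2$. Reading the first $k$ steps backwards, condition 1 thus has probability at least $\frac23\cdot\frac12=\frac13$. Condition 2 has probability $\frac19$, and condition 3 has probability $\frac12$. Hence $\int_{E_k}\rho_k\ge\frac1{54}$.

On $E_k$, the fractional part of $3^kx$ lies in $[\frac29,\frac13]$, so
$$|G_k'(x)|=\pi\rho_k(x)\,|\sin(2\pi3^kx)|\ge2\rho_k(x).$$
For independent uniform signs, Jensen's inequality gives $\mathbb E|G'(x)|\ge|G_k'(x)|$ for each $k<n$. Therefore
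$$\mathbb E\|G'\|_1\ge\sum_{k<n}\int_{E_k}|G_k'|\ge\frac n{27}.\qquad∎$$

**The distributions.** Fix signs as in Lemma 11, and let $\beta=3^{-n}/10$. We have $\int_0^1G''=0$, and $\beta\|G''\|_1\le1$ by (10). So for a suitable constant $\gamma\ge\frac12$, both
$$\mu=\big(\gamma+\beta(G'')_+\big)\,\mathrm dx\qquad\text{and}\qquad\nu=\big(\gamma+\beta(-G'')_+\big)\,\mathrm dx$$
are probability measures. Set $D_y=\mu/K$ and $\tilde D_y=\nu/K$ for every $y$.

**Their transport distances.** On an interval, $W_1$ is the $L^1$ distance between distribution functions. Hence
$$\mathsf{cwd}=W_1(\mu,\nu)=\beta\|G'\|_1\ge\beta n/27.$$
If every class uses the same optimal coupling, all the cost measures $c_y$ coincide, and one of them serves as the budget. This gives $\mathsf{pwd}\le\mathsf{cwd}/K$. Theorem 2 gives the reverse inequality, so
$$\mathsf{pwd}=\frac{\mathsf{cwd}}K\ge\frac{\beta n}{27K}.\tag{11}$$

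**Their penalty.** A constant classifier has $\mathsf{Sh}(m^h)=0$. For any other classifier, the sets $U_y=\{m^h_y>0\}$ are disjoint, relatively open, proper subsets of $[0,1]$, and $m_y^h=\delta_{U_y}$. We evaluate
$$\mathsf{Sh}(m^h)=\frac\beta K\sum_y\int_0^1\delta_{U_y}\,G''\,\mathrm dx$$
one connected component at a time.

On a component $(a,b)$, integration by parts gives
$$\int_a^b\min(x-a,b-x)\,G''(x)\,\mathrm dx=G(a)+G(b)-2G(\tfrac{a+b}2).$$
These components are disjoint across all classes, and $\omega$ has no atoms. By Lemma 10, their contributions total at most $2736$ in absolute value.

There is at most one component of the form $[0,b)$ and at most one of the form $(a,1]$. They contribute $G(b)$ and $G(a)$ respectively, each at most $3$ in absolute value. Consequently,
$$\Delta\le t_n:=\frac{3000\,\beta}K=\frac{300}{3^nK}.$$

**Conclusion.** Take $n\ge\max(6,\log_2K)$. Then $t_n\le1$ and $\log_2(8/t_n)\le3n$. By monotonicity of $\Psi$ and (11),
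$$\Psi(\Delta)\le\Psi(t_n)\le\frac{9000\,\beta n}K\le243000\,\mathsf{pwd}.$$
Finally, $\Delta>0$ by Theorem 1(c) and (11), and $\Delta\le t_n\to0$ as $n\to\infty$. This proves Theorem 3 with $c=1/243000$. ∎
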